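# Scheduling jobs that cool nonlinearly: a dichotomy for the makespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive jobs that heat up during processing and may not exceed a threshold temperature. Lambers, Pendavingh, Spieksma and Swennenhuis showed that if jobs lose heat at a constant rate, then a minimum makespan can be found in linear time, for any number of machines and job-dependent rates. We determine how far this tractability extends when the heat loss is proportional to a fixed function $c$ of the temperature. We assume that $c$ is nondecreasing, three times continuously differentiable and efficiently computable.

For every such $c$ that is not concave, for instance the Stefan–Boltzmann law, the problem is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP. Here the number of machines is part of the input and heating rates are job-dependent. This bound is tight in two ways: every law admits a polynomial approximation scheme, and every concave law admits a fully polynomial one. For a family of quartic laws that comes arbitrarily close to the constant law, hardness holds on a single machine with jobs that differ only in their processing times.

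## 1 Introduction

Unlimited preemption tends to make makespan problems with independent jobs easy, since the jobs can then be treated as a fluid. Lambers, Pendavingh, Spieksma and Swennenhuis [7] showed that this remains true when each job has a temperature that rises during processing, falls otherwise, and may not exceed a threshold. In their model, the minimum makespan is the larger of two obvious lower bounds: the average machine load, and the longest time that any job needs on its own.

Their model assumes that a hot job cools exactly as fast as a lukewarm one. In this paper we ask which other cooling laws can be handled. The dividing line turns out to be concavity. A law that is strictly convex on some range of temperatures, however small, rewards a job for doing all its waiting in a single stretch. These stretches behave like indivisible objects, and packing them is hard, although the jobs themselves may be split at will.

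### 1.1 Motivation

The model of [7] is motivated by a laser that treats spots on a piece of material, none of which may melt; see Pham et al. [9]. The heat that such a spot loses depends on its temperature. Under Newton's law, the loss is proportional to the excess $T$ over the ambient temperature $T_0$. Radiation adds a term proportional to $(T+T_0)^4-T_0^4$. Our results place Newton's law on the boundary of the tractable class: any positive radiation term makes the problem strongly NP-hard.

### 1.2 Related Literature

The closest work is [7]. Besides the makespan formula, it shows that loads need to change only when a job completes, and it minimizes the sum of completion times for common rates. We adopt its fractional schedules, and our Lemma 2 adapts its argument for turning them into ordinary ones. We are not aware of an earlier hardness result for the makespan in this setting.

A second line of work concerns the temperature of a processor. Bansal et al. [2] study speed scaling under Newton's law and treat the offline problem by convex programming. Chrobak et al. [3] and Bampis et al. [1] prove hardness results for unit jobs with given heat contributions. Their jobs are indivisible, whereas ours can be cut arbitrarily finely.

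The contrast between concave and convex functions is also familiar from continuous resource allocation, see Węglarz [11]. There, concave speed functions favour parallel processing and convex ones favour serial processing. In our problem speed is linear in the load, and the nonlinearity lies in a state variable of the job.

Finally, we borrow several tools. Under Newton's law, the *delay* defined in Section 3 is a mean busy time up to an additive constant, and Section 5 uses the standard identity for the sum of mean busy times; see Goemans et al. [5]. Section 6 uses dual approximation as in Hochbaum and Shmoys [6]. It also sets aside a light class of intermediate jobs, as in Sevastianov and Woeginger [10].

## 2 Problem Statement

A *cooling law* is a nondecreasing, three times continuously differentiable function $c:[0,1]\to[0,1]$ with $c(1)=1$. We require that its value at a rational point can be approximated within $\theta$ in time polynomial in $1/\theta$ and the length of the argument. We put $c(T)=1$ for $T>1$, and write
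$$\varphi:=1-c.$$
The law is fixed, and is not part of the input.

An instance consists of a number $m$ of identical machines and $n$ jobs. Job $j$ has a processing time $p_j>0$, a heating rate $h_j$ and a cooling rate $g_j$, with $0<g_j<h_j$. These numbers are rational.

A *schedule* consists of measurable load functions $S_j:[0,\infty)\to[0,1]$ with $\sum_j S_j(t)\le m$. The work done on job $j$ is $W_j(t)=\int_0^tS_j$. Its temperature starts at $T_j(0)=0$ and satisfies
$$
T_j'=\begin{cases}h_jS_j-g_jc(T_j)&\text{if }T_j>0,\\ \max\{0,\;h_jS_j-g_jc(T_j)\}&\text{if }T_j=0.\end{cases}\tag{1}
$$
Statements about time derivatives hold almost everywhere. A schedule is *feasible* if no temperature exceeds 1. Its makespan is the first time at which $W_j\ge p_j$ for all $j$; surplus work can always be dropped.

We write OPT for the infimum of the makespan over feasible schedules. We call the problem $Qm^{max}(c)$, or $Q1^{max}(c)$ if $m=1$. For $c\equiv1$ it is the problem of [7], with $\alpha_j=-g_j$ and $\beta_j=h_j-g_j$.

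A polynomial approximation scheme (PTAS) finds a feasible schedule of makespan at most $(1+\epsilon)\mathrm{OPT}$ in polynomial time for each fixed $\epsilon>0$. It is fully polynomial (an FPTAS) if its running time is also polynomial in $1/\epsilon$.

We call a problem *gap-hard* if, for some constant $C$, it is NP-hard to distinguish $\mathrm{OPT}\le D$ from $\mathrm{OPT}\ge(1+n^{-C})D$, even when $D$ and all data are quotients of integers of size at most $n^C$. A gap-hard problem is strongly NP-hard, and has no FPTAS unless P = NP.

We prove the following.

- $Qm^{max}(c)$ is gap-hard for every cooling law $c$ that is not concave (Section 4).
- For a family of quartic laws, $Q1^{max}(c)$ is gap-hard even if all jobs have the same rates (Section 5).
- $Qm^{max}(c)$ has a PTAS for every cooling law, and an FPTAS for every concave one (Section 6).

### 2.1 An example

The makespan formula of [7] already fails for Newton's law $c(T)=T$. Take one machine and two jobs with $p_j=1$, $h_j=3$ and $g_j=1$. By (1),
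$$3W_j(t)=T_j(t)+\int_0^tT_j,$$
so a job receives the most work by being as hot as possible at all times. On its own, a job therefore runs at load 1 until time $\ln\frac32$ and at load $\frac13$ afterwards. It completes at time $3-2\ln\frac32\approx2.19$. The average machine load is 2.

With both jobs present, we have $T_1+T_2\le\min\{2,\,3(1-e^{-t})\}$. Equality holds if both jobs have load $\frac12$ until time $\ln 3$ and load $\frac13$ afterwards. Hence $\mathrm{OPT}=3-\frac12\ln3\approx2.45$, which exceeds both lower bounds.

The jobs compete for the machine while they warm up, and time spent cold cannot be recovered later. Both of our reductions take place in this warm-up phase.

## 3 Preparatory Insights

We start with a comparison principle for one job, whose index we omit.

**Lemma 1.** *Let $W$ and $T$ be the work and temperature of a job. Let $V\ge0$ and $X$ be Lipschitz functions with $V'\ge hX'-gc(V)$ and $|W-X|\le\eta$. Then $T\le V+2h\eta$.*

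*Proof.* Suppose that $T(t)>V(t)$, and let $t_0$ be the last earlier time with $T=V$. On $(t_0,t]$ we have $T>V\ge0$. As $c$ is nondecreasing, $T'-V'\le h(W'-X')$ there. Integrate this inequality. ∎

As in [7], a *natural* schedule uses only the loads 0 and 1. We require it to have finitely many preemptions.

**Lemma 2.** *(a) If $S_j$ keeps $T_j\le1$ and $\gamma>1$, then the slowed load function $S_j(t/\gamma)/\gamma$ keeps the temperature strictly below 1.*

*(b) OPT is the infimum of the makespan over feasible natural schedules.*

*Proof.* (a) Let $U(t)$ be the new temperature at time $\gamma t$. It satisfies (1) with $\gamma g_j$ in place of $g_j$, so $U\le T_j$ by Lemma 1. If $U(t)=1$, then $T_j(t)=1$. Just before $t$ we then have $(T_j-U)'=g_j(\gamma c(U)-c(T_j))>0$, and thus $T_j<U$, a contradiction.

(b) Slow down a feasible schedule by a factor $\gamma>1$. Up to its makespan, all temperatures are now bounded away from 1. Cut time into intervals of length at most $\eta$, and rearrange the work in each interval by McNaughton's wrap-around rule [8]. By Lemma 1, the temperature of job $j$ increases by at most $2h_j\eta$. So the result is feasible for small $\eta$. Finally, let $\gamma\downarrow1$. ∎

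Next we isolate the warm-up phase. Suppose that each job has a *size* $a_j>0$ and an *allowance* $e_j\ge0$. For any schedule, with no reference to temperatures, we define the *level* and the *delay* of job $j$ by
$$x_j(t):=\min\{1,W_j(t)/a_j\},\qquad E_j(t):=\int_0^t\varphi(x_j)(1-S_j).$$
We say that the job *waits* at rate $1-S_j$. Thus one unit of waiting at level $x$ causes a delay of $\varphi(x)$. By substitution,
$$\int_0^t\varphi(x_j)=E_j(t)+a_j\int_0^{x_j(t)}\varphi(x)\,dx.\tag{2}$$

Let $H\ge1$ be an upper bound on all $a_j$ and $e_j$, let $0<\tau\le1$, and put $\Phi:=\int_0^1\varphi$ and $D:=4H$. Choose $g>0$ and numbers $d_j$ such that
$$g\sum_ja_j\le\frac{\tau}{16H},\qquad \frac\tau4\le d_j-(a_j\Phi+e_j)\le\frac\tau2 .$$
The *associated instance* has the same number of machines, and
$$h_j:=1/a_j,\qquad g_j:=g,\qquad p_j:=a_j\bigl(1+g(D-d_j)\bigr).$$

**Lemma 3.** *(a) If some schedule has $x_j(H)=1$ and $E_j(H)\le e_j$ for all $j$, then the associated instance has $\mathrm{OPT}\le D$.*

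*(b) If the associated instance has $\mathrm{OPT}<D+\tau/2$, then some schedule has $E_j(H)\le e_j+\tau$ for all $j$.*

*Proof.* (a) Put $\epsilon:=g\sum_ja_j$, and define
$$T_j(t):=x_j((1-\epsilon)t),\qquad \tilde S_j:=a_j\bigl(T_j'+gc(T_j)\bigr).$$
Then $0\le\tilde S_j(t)\le(1-\epsilon)S_j((1-\epsilon)t)+ga_j$. So $\tilde S$ is a schedule, and its temperatures are the functions $T_j\le1$. We have $T_j(D)=1$, and (2) gives
$$\int_0^D\varphi(T_j)\le\frac{a_j\Phi+e_j}{1-\epsilon}\le a_j\Phi+e_j+4H\epsilon\le d_j .$$
The work done by time $D$ is therefore $a_j\bigl(1+gD-g\int_0^D\varphi(T_j)\bigr)\ge p_j$.

(b) Take a feasible schedule of makespan at most $D':=D+\tau/2$. Integrating $T_j'\ge S_j/a_j-gc(T_j)$ gives
$$p_j/a_j\le1+gD'-g\int_0^{D'}\varphi(T_j).$$
Since $T_j'\le S_j/a_j$ and $T_j\le 1$, we have $T_j\le x_j$. Hence
$$\int_0^{D'}\varphi(x_j)\le d_j+\tau/2\le a_j\Phi+e_j+\tau.$$
The level grows at rate at most $1/a_j$, and $D'-H\ge a_j$. So $\int_H^{D'}\varphi(x_j)\ge a_j\int_{x_j(H)}^1\varphi$. Adding (2) for $t=H$ yields $\int_0^{D'}\varphi(x_j)\ge E_j(H)+a_j\Phi$, which proves (b). ∎

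In our reductions, $a_j$, $H$ and $\tau$ are quotients of integers of size $n^{O(1)}$, and $e_j$ can be approximated within any inverse polynomial in polynomial time. We can then take $1/g$ to be an integer of size $n^{O(1)}$, and $d_j$ to be a multiple of $\tau/8$. With these choices, Lemma 3 gives the gap required for gap-hardness.

## 4 Laws that are not concave

**Theorem 1.** *If the cooling law $c$ is not concave, then $Qm^{max}(c)$ is gap-hard, even if all jobs have the same cooling rate.*

We reduce from 3-PARTITION, which is strongly NP-complete [4]. Given are integers $b_1,\dots,b_{3k}$ and $B$ with $B/4<b_j<B/2$ and $\sum_jb_j=kB$. The question is whether the $b_j$ can be divided into $k$ triples of sum $B$.

The idea is as follows. We use $k$ fewer machines than jobs, so the total waiting rate is always at least $k$. Two groups of auxiliary jobs do the waiting before and after a short time window. Inside the window, the waiting falls to $3k$ *items*, and item $j$ can afford to wait for a time roughly proportional to $b_j$. During the window the items are at a level where $c''>0$, which forces each of them to wait in essentially one stretch. Their sizes are tuned so that the position of this stretch in the window does not matter.

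### 4.1 The construction

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$.

Choose a rational $\xi\in(0,1)$ with $c''(\xi)>0$. Since $c'\ge0$ everywhere, we have $c'(\xi)>0$, and therefore $\varphi(\xi)>0$. Let $x^*$ be the smallest zero of $\varphi$, and fix a rational $u^*\in(0,1]$ with $\xi(1+u^*)<x^*$.

In this section we measure time by $u=t-1$, so schedules start at $u=-1$. On $[-1,u^*]$, the function
$$\psi(u):=\frac{\varphi(\xi(1+u))}{\varphi(\xi)}=1-\kappa u-qu^2+O(|u|^3)$$
is positive and nonincreasing. Its coefficients are
$$\kappa=\frac{\xi c'(\xi)}{\varphi(\xi)}>0,\qquad q=\frac{\xi^2c''(\xi)}{2\varphi(\xi)}>0 .$$
We need a second function of this kind that decreases faster.

**Claim 1.** *There is a rational $\zeta\in(0,x^*)$ such that $\chi(u):=\varphi(\zeta(1+u))/\varphi(\zeta)$ satisfies $\chi'(0)<-\kappa$, $\chi<\psi$ on $(0,u^*]$, and $\chi(u^*)=0$.*

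*Proof.* Let $M$ exceed the maximum of $-(1+u)\psi'(u)/\psi(u)$ on $[0,u^*]$. Then $M>\kappa$, and $\psi(u)>(1+u)^{-M}$ on $(0,u^*]$.

Let $\zeta\in(0,x^*)$ maximize $x^M\varphi(x)$. Then $\chi(u)\le(1+u)^{-M}$ for all $u>-1$, with equality at $0$, so $\chi'(0)=-M$. As $M\to\infty$ we have $\zeta\to x^*$. Thus $\zeta(1+u^*)>x^*$ for large $M$.

This last inequality survives a small change of $\zeta$. So do the inequality $\chi'<\psi'$ on a short interval $[0,u_0]$ and the inequality $\chi<\psi$ on $[u_0,u^*]$. Hence $\zeta$ can be taken rational. ∎

Let $K_0$ and $K$ be large integers that depend only on $c$, with $K$ chosen after $K_0$. Put
$$\ell:=\frac1{Kk^2B^3},\qquad z_j:=\frac{\ell b_j}{B},\qquad v_j:=z_j+\frac\kappa2z_j^2-\frac q3z_j^3,\qquad\lambda:=\frac{q+\kappa^2}{\kappa+2q+\kappa^2}.$$
The *window* is the interval $[-\ell,0]$. We define a *price* for waiting at time $u$ by
$$\rho(u):=\begin{cases}\psi(-\ell)&\text{if }-1\le u\le-\ell,\\ \psi(u)&\text{if }-\ell\le u\le0,\\ \chi(u)&\text{if }0\le u\le u^*.\end{cases}$$
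Since $\psi$ and $\chi$ are nonincreasing and $\chi'(0)<\psi'(0)<0$, Claim 1 gives, for small $\ell$ and all $u\in[-1,u^*]$,
$$\rho(u)\le\chi(u)\qquad\text{and}\qquad\psi(u)-\rho(u)=\Omega\bigl(\operatorname{dist}(u,[-\ell,0])\bigr).\tag{3}$$

There are three kinds of jobs. We specify their allowances through auxiliary weights $w_j=\Theta(1)$.

- There are $3k$ *items*. The size $a_j$ of item $j$ is a multiple of $\ell^2$ within $\ell^2$ of $(1-\lambda z_j)/\xi$. Further,
$$w_j:=\frac{1-\kappa z_j}{\varphi(1/a_j)},\qquad w_je_j:=z_j .$$
- There are $k$ *early jobs* of size $\ell^{-4}$, with
$$w_j:=\frac{\psi(-\ell)}{\varphi(0)},\qquad w_je_j:=\int_{-1}^0\rho-\frac1k\sum_{i=1}^{3k}v_i+K_0\ell^4 .$$
- There are $k\ell^{-4}$ *late jobs* of size $1/\zeta$, with
$$w_j:=\frac1{\varphi(\zeta)},\qquad w_je_j:=\frac{\ell^4}{1-\ell^4}\int_0^{u^*}\rho .$$

Finally, let $m:=n-k$, $H:=2\ell^{-4}$ and $\tau:=\ell^8$. The heart of the proof is the following lemma.

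**Lemma 4.** *(a) If the instance of 3-PARTITION has a solution, then some schedule has $x_j(H)=1$ and $E_j(H)\le e_j$ for all $j$.*

*(b) If some schedule has $E_j(H)\le e_j+\tau$ for all $j$, then the instance of 3-PARTITION has a solution.*

*Proof of Theorem 1.* We may assume that $B$ is polynomially bounded in $k$. Then so are $1/\ell$ and $n$, and we have $n\ge1/\ell$. Finite differences and Riemann sums give $\kappa$, $q$ and all required integrals within any inverse polynomial in polynomial time. All sizes and allowances lie in $[0,H]$. By Lemmas 3 and 4, the associated instance has $\mathrm{OPT}\le D$ if a partition exists, and $\mathrm{OPT}\ge D+\tau/2$ otherwise. ∎

### 4.2 The delay of an item

Fix a schedule. For each job, let
$$I_j:=1-S_j,\qquad Z_j(u):=\int_{-1}^uI_j,\qquad\psi_j(u):=w_j\varphi\Bigl(\frac{1+u}{a_j}\Bigr).$$
By time $u$ the job has received $1+u-Z_j(u)$ units of work. Its weighted delay up to time $u^*$ and the total price of its waiting are therefore
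$$A_j:=\int_{-1}^{u^*}\psi_j(u-Z_j(u))\,I_j(u)\,du,\qquad P_j:=\int_{-1}^{u^*}\rho I_j .$$

Now let $j$ be an item, with total waiting time $\bar z_j:=Z_j(u^*)$. For $0<y<\bar z_j$, write the first time at which $Z_j=y$ as $\sigma_j(y)+y$. Then $1+\sigma_j(y)$ is the work done by that time, so $\sigma_j$ is nondecreasing. We define two nonnegative quantities:
$$R_j:=\iint_{0<y<y'<\bar z_j}\bigl(\sigma_j(y')-\sigma_j(y)\bigr)\,dy\,dy'=\int_0^{\bar z_j}(2y-\bar z_j)\sigma_j(y)\,dy,$$
$$N_j:=\int_{-1}^{u^*}(\psi-\rho)I_j .$$
The first vanishes if the item waits in one stretch. The second vanishes if it waits only inside the window.

**Claim 2.** *If $\bar z_j=O(\ell)$, then*
$$P_j-A_j=v_j-z_j-\frac\kappa2(\bar z_j-z_j)^2-qR_j-N_j+O\bigl(\ell^4+\ell^2|\bar z_j-z_j|+\ell N_j\bigr).$$

*Proof.* Write $\sigma=\sigma_j(y)$. The substitution $y=Z_j(u)$ gives
$$P_j-A_j+N_j=\int_0^{\bar z_j}\bigl(\psi(\sigma+y)-\psi_j(\sigma)\bigr)\,dy.\tag{4}$$
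We have $\psi'(u)=-\kappa-2qu+O(u^2)$ on all of $[-1,u^*]$, and $y=O(\ell)$. Hence
$$\psi(\sigma+y)-\psi(\sigma)=-\kappa y-2q\sigma y-qy^2+O(\ell\sigma^2+\ell^3).\tag{5}$$

Next we compare $\psi_j$ with $\psi$. By the choice of $w_j$ we have $\psi_j(0)=1-\kappa z_j$. The function $\vartheta(x):=xc'(x)/\varphi(x)$ satisfies $\vartheta(\xi)=\kappa$ and $\xi\vartheta'(\xi)=\kappa+2q+\kappa^2$. Since $1/a_j=\xi(1+\lambda z_j)+O(\ell^2)$, we get
$$\vartheta(1/a_j)=\kappa+(q+\kappa^2)z_j+O(\ell^2),$$
and so
$$\psi_j'(0)=-\psi_j(0)\,\vartheta(1/a_j)=-\kappa-qz_j+O(\ell^2).$$
Moreover, $w_j=1/\varphi(\xi)+O(\ell)$, $(1+u^*)/a_j<x^*$, and $\varphi''$ is Lipschitz on $[0,1]$. Thus $\psi_j''-\psi''=O(\ell)$ on $[-1,u^*]$. Taylor's theorem now gives
$$\psi(\sigma)-\psi_j(\sigma)=\kappa z_j+qz_j\sigma+O(\ell\sigma^2+\ell^3).\tag{6}$$

By (3), we have $|\sigma|=O\bigl(\ell+(\psi-\rho)(\sigma+y)\bigr)$. As $\psi-\rho$ is bounded, this implies
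$$\int_0^{\bar z_j}|\sigma|\,dy=O(\ell^2+N_j),\qquad\int_0^{\bar z_j}\sigma^2\,dy=O(\ell^3+N_j).$$
Adding (5) and (6) and integrating, we find that (4) equals
$$\kappa\Bigl(z_j\bar z_j-\frac{\bar z_j^2}2\Bigr)-\frac q3\bar z_j^3-qR_j-q(\bar z_j-z_j)\int_0^{\bar z_j}\sigma\,dy+O(\ell^4+\ell N_j).$$
The first term is $\frac\kappa2z_j^2-\frac\kappa2(\bar z_j-z_j)^2$. The second is $-\frac q3z_j^3+O(\ell^2|\bar z_j-z_j|)$. The fourth is $O(\ell^2|\bar z_j-z_j|+\ell N_j)$. ∎

### 4.3 Proof of Lemma 4

**From a partition to a schedule.** Each item will have load 0 on one interval and load 1 at all other times. For each triple, we place its three intervals consecutively, going backwards from time 0.

Given the right endpoint $r$ for item $j$, choose the length $\bar z_j\in(0,\ell)$ such that $\bar z_j\psi_j(r-\bar z_j)=z_j$. This is possible by continuity, because $\psi_j=1+O(\ell)$ on $[-3\ell,0]$ and $z_j<\ell/2$. It gives $\bar z_j=z_j+O(\ell^2)$ and $A_j=z_j$. So the item meets its allowance.

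The intervals of a triple together cover $[-\ell+O(\ell^2),0]$. Any part outside the window has length $O(\ell^2)$, and $\psi-\rho=O(\ell^2)$ on it. Hence $N_j=O(\ell^4)$. Since $R_j=0$, Claim 2 gives
$$P_j=v_j+O(\ell^4).$$

For $u\le0$, each early job waits at rate $1-\frac1k\sum_{i=1}^{3k}I_i$, where the sum is over the items. Afterwards it has load 1. It waits only before time $-\ell+O(\ell^2)$. Up to that time $\rho$ equals $\psi(-\ell)$, except on an interval of length $O(\ell^2)$ where the difference is $O(\ell^2)$. Since $\psi_j\le\psi(-\ell)$, we obtain
$$A_j\le\psi(-\ell)\int_{-1}^0 I_j=P_j+O(\ell^4)=\int_{-1}^0\rho-\frac1k\sum_{i=1}^{3k}v_i+O(\ell^4).$$
We choose $K_0$ so that the right-hand side is at most $w_je_j$.

Each late job has load 1 for $u\le0$ and load $1-\ell^4$ afterwards. Its weighted delay is at most $\ell^4\int_0^\infty\chi((1-\ell^4)u)\,du=w_je_j$.

The waiting rates add up to $k$ at all times, so the total load is $m$. Every job reaches level 1 before $t=H$. This proves (a).

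**From a schedule to a partition.** By assumption, $A_j\le w_je_j+O(\ell^8)$ for all jobs. We bound $P_j$ for each kind of job.

- A late job has $\psi_j=\chi$, which is nonincreasing and at least $\rho$. So $P_j\le A_j$, and the late jobs contribute at most $k\int_0^{u^*}\rho+O(k\ell^4)$ in total.
- An early job has $\psi_j\ge\psi(-\ell)-O(\ell^4)$ on $[-1,u^*]$, while $\rho\le\psi(-\ell)$. So $P_j\le A_j+O(\ell^4)$, and the early jobs contribute at most $k\int_{-1}^0\rho-\sum_iv_i+O(k\ell^4)$ in total.
- An item has $\psi_j\ge\psi(u^*)/2$ on $[-1,u^*]$, so $\bar z_j=O(\ell)$. We apply Claim 2, using $O(\ell^2|\bar z_j-z_j|)\le\frac\kappa4(\bar z_j-z_j)^2+O(\ell^4)$ and $O(\ell N_j)\le N_j/2$. This gives
$$P_j\le v_j-\frac\kappa4(\bar z_j-z_j)^2-qR_j-\frac12N_j+O(\ell^4).$$

Summing over all jobs yields
$$\int_{-1}^{u^*}\rho\cdot\Bigl(\sum_{j=1}^nI_j-k\Bigr)+\sum_{j=1}^{3k}\Bigl(\frac\kappa4(\bar z_j-z_j)^2+qR_j+\frac12N_j\Bigr)\le O(k\ell^4).$$
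Every term on the left is nonnegative, since $\sum_jI_j\ge n-m=k$. Also, $\rho\ge1$ on $[-1,0]$.

Put $\eta:=\ell/(21B)$, so that $k\ell^4=21^3\eta^3/(Kk)$. For large $K$, each of the quantities
$$(\bar z_j-z_j)^2,\qquad R_j,\qquad N_j,\qquad\int_{-1}^0\Bigl(\sum_{i=1}^nI_i-k\Bigr)\tag{7}$$
is therefore at most $\eta^3/(4k)$.

For item $j$, let $Y_j$ be the closed interval from the first time with $Z_j=\eta$ to the first time with $Z_j=\bar z_j-\eta$. It has three properties.

1. Its length is at least $\bar z_j-2\eta\ge z_j-3\eta$.
2. The work on $j$ during $Y_j$ is $\sigma_j(\bar z_j-\eta)-\sigma_j(\eta)\le R_j/\eta^2\le\eta/(4k)$.
3. It lies in $[-\ell-\eta,\eta]$. Otherwise the item would do $\eta$ units of waiting at distance at least $\eta$ from the window. By (3) this gives $N_j=\Omega(\eta^2)$, contrary to the bound on (7).

Let $Y_j'$ arise from $Y_j$ by removing a piece of length $\eta$ at each end. Then $Y_j'$ lies in the window and has length at least $z_j-5\eta>0$.

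No time $r$ lies in $k+1$ of the intervals $Y_j'$. If it did, then by property 2 these items together would wait for at least
$$(k+1)\Bigl(\eta-\frac\eta{4k}\Bigr)\ge k\eta+\frac\eta2$$
during $[r-\eta,r]$. This contradicts the bound on the last quantity in (7).

The intervals $Y_j'$ can thus be divided into $k$ classes of pairwise disjoint intervals. Suppose that the numbers $b_j$ in some class add up to at least $B+1$. Since $b_j>B/4$, at most four members of the class already do so. Their intervals have total length at least $\ell+\ell/B-20\eta>\ell$, and so do not fit in the window.

Hence every class has sum at most $B$. As the total is $kB$, every class is a triple of sum $B$. This proves (b). ∎

## 5 One machine and common rates

The instances above use many machines and job-dependent heating rates. For some laws, neither is needed. Let
$$r(T):=T(1-T)(1-2T)^2 .$$
With $s=1-2T$ we have $r'(T)=2s^3-s\le1$ on $[0,1]$. Hence
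$$c_{\mu,\nu}(T):=1-\mu(1-T)-\nu r(T)$$
is a cooling law for all rationals $0<\nu\le\mu\le1$. For small $\mu$ it is close to the constant law of [7]. For $\mu=1$ and small $\nu$ it is close to Newton's law.

**Theorem 2.** *For all rationals $0<\nu\le\mu\le1$, the problem $Q1^{max}(c_{\mu,\nu})$ is gap-hard, even if all jobs have the same heating rate and the same cooling rate.*

*Proof.* We reduce from restricted numerical 3-dimensional matching, which Yu, Hoogeveen and Lenstra [12] proved strongly NP-complete. It can be stated as follows. Given integers $2\le b_j\le2n$ with $\sum_{j=1}^nb_j=n(n+1)$, are there permutations $\pi,\pi'$ of $\{1,\dots,n\}$ with $\pi(j)+\pi'(j)=b_j$ for all $j$?

We apply Lemma 3 with $m=1$ and
$$a_j:=2,\qquad e_j:=\mu(b_j-2),\qquad H:=2n,\qquad\tau:=\frac{\nu\eta^3}{16n},\quad\text{where }\eta:=\frac1{40n}.$$
The jobs of the associated instance then have equal rates. The delay splits as $E_j(H)=\mu M_j+\nu F_j$, where
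$$M_j:=\int_0^H(1-x_j)(1-S_j),\qquad F_j:=\int_0^Hr(x_j)(1-S_j).$$

Suppose that $\pi$ and $\pi'$ exist. Divide $[0,2n]$ into unit slots numbered $1,\dots,2n$, and give job $j$ the slots $2\pi(j)-1$ and $2\pi'(j)$. A job in slots $i<i'$ waits only at the zeros of $r$. So $F_j=0$, and
$$M_j=(i-1)+\tfrac12(i'-i-1)=\tfrac12(i+i'-3)=b_j-2 .$$
Thus all allowances are met.

Conversely, suppose that $E_j(H)\le e_j+\tau$ for all $j$. Drop all work on a job beyond 2 units. Move the unused machine capacity to the end of $[0,2n]$, by reparametrizing time by total work, and fill it with the missing work. The delay that a job incurs through the original work on other jobs is unchanged. The moved capacity now meets the job at a level at least as high as before. So no delay increases.

We may therefore assume that $\sum_jx_j(t)=t/2$ on $[0,2n]$. As $\int_0^H(1-x_j)S_j=1$, we obtain
$$\sum_jM_j=\int_0^{2n}\Bigl(n-\frac t2\Bigr)dt-n=n^2-n=\sum_j(b_j-2).$$
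It follows that $\sum_jF_j\le n\tau/\nu=\eta^3/16$. We also have $M_j\le b_j-2+\tau/\mu<b_j-\frac74$.

Each job has two *cores*. One runs between the first times at which $W_j$ reaches $\eta$ and $1-\eta$, and the other between the first times at which it reaches $1+\eta$ and $2-\eta$. A core has length at least $1-2\eta$. On a core we have $r(x_j)\ge\eta^2/16$, so the job waits there for at most $\eta$. The waiting rates of two different jobs always add up to at least 1. Hence any two cores overlap for at most $2\eta$.

Number the cores by their starting times $t_1\le\dots\le t_{2n}$. Then $t_{i+1}-t_i\ge1-4\eta$, so $t_i\ge i-1-8n\eta$.

Suppose that job $j$ has the cores $i<i'$. Before $t_i$ it waits for $t_i-\eta$, at a level of at most $\eta/2$. Before $t_{i'}$ it waits for $t_{i'}-1-\eta$ in total, at a level of at most $(1+\eta)/2$. Therefore
$$M_j\ge\tfrac12(t_i-\eta)+\tfrac{1-\eta}2(t_{i'}-1-\eta)\ge\tfrac12(i+i'-3)-10n\eta .$$
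Since $10n\eta=\frac14$ and $M_j<b_j-\frac74$, this gives $i+i'\le2b_j-1$. Summed over all jobs, both sides equal $n(2n+1)$, so equality holds for every job.

In particular, each job has one odd core $2\pi(j)-1$ and one even core $2\pi'(j)$. The maps $\pi$ and $\pi'$ are permutations with $\pi(j)+\pi'(j)=b_j$. ∎

## 6 Approximating the makespan

We now show that, unless P = NP, Theorem 1 extends neither to a concave law nor to a constant gap.

**Theorem 3.** *For every cooling law $c$, the problem $Qm^{max}(c)$ has a PTAS. If $c$ is concave, then it has an FPTAS. Both schemes return schedules with piecewise constant loads.*

**Corollary 1.** *Assume that P ≠ NP, and let $c$ be a cooling law. Then $Qm^{max}(c)$ has an FPTAS if and only if $c$ is concave.*

For example, take $c(T)$ proportional to $(T+T_0)^\gamma-T_0^\gamma$, with rationals $T_0,\gamma>0$. Assuming P ≠ NP, an FPTAS exists exactly when $\gamma\le1$.

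Let $L\ge1$ be an integer Lipschitz constant of $c$, and let $1/\epsilon\ge2$ be an integer. Put $\delta_j:=g_j/h_j<1$. A load of at most $\delta_j$ never overheats job $j$.

A *plan* with horizon $D$ has $N$ steps of length $\Delta=D/N$. It consists of loads $s_{ij}\in[0,1]$ with $\Delta\sum_is_{ij}=p_j$ for each job. Its *width* is $\max_i\sum_js_{ij}$. We say that job $j$ has *defect at most $d$* if there are numbers $U_{0j},\dots,U_{Nj}\in[0,1]$ and $f_{ij}\ge0$ with $\Delta\sum_if_{ij}\le d$ and
$$U_{ij}-U_{i-1,j}\ge\Delta\Bigl(h_j(s_{ij}-f_{ij})-g_j\min\{c(U_{i-1,j}),c(U_{ij})\}\Bigr)\tag{8}$$
for $i=1,\dots,N$. A plan with horizon $D$ is *good* if each job has defect at most
$$d_j:=\epsilon\min\{p_j,\delta_jD\}+\epsilon\delta_jD/n .$$

**Lemma 5.** *Suppose that some feasible schedule has makespan at most $D$.*

*(a) If $c$ is concave, there is a good plan with horizon $(1+\epsilon)D$, width at most $m$, and $2Ln/\epsilon^2$ steps.*

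*(b) For any cooling law, there is a good plan with horizon $D$, width at most $(1+\epsilon)m$, and at most $N(\epsilon)$ steps. Here $N(\epsilon)$ is computable from $\epsilon$ and $L$.*

**Lemma 6.** *Suppose we are given a plan with horizon $D$ and width at most $(1+2\epsilon)m$, together with numbers $U,f$ showing that each job has defect at most $2d_j$. Then a feasible schedule with piecewise constant loads and makespan at most $(1+8\epsilon)D$ can be found in polynomial time.*

*Proof of Theorem 3.* By sampling $c$, we compute a piecewise linear function $\hat c$ with $O(n/\epsilon)$ pieces and $c-\epsilon/n\le\hat c\le c$. If $c$ is concave, we replace $\hat c$ by its upper concave envelope, which satisfies the same bounds.

Using $\hat c$ in place of $c$ makes (8) stronger. The change is compensated by adding $\epsilon\delta_j/n$ to each $f_{ij}$. So in a good plan, each job has defect at most $2d_j$ with respect to $\hat c$.

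Let $D$ be a trial value. If $c$ is concave, the search for a plan with the parameters of Lemma 5(a) and with defects at most $2d_j$ with respect to $\hat c$ is a linear program. Its size is polynomial in the input size and $1/\epsilon$.

For general $c$, we try each $N\le N(\epsilon)$. Put $\omega:=\epsilon m/n$ and $M:=(1+2\epsilon)n/\epsilon$. For each job $j$ and each vector $y\in\{0,\dots,M\}^N$, we test whether the job has loads $s_{ij}\le\min\{1,\omega y_i\}$ with total work $p_j$ and with defect at most $2d_j$ with respect to $\hat c$. This takes one linear program for each assignment of the $U_{ij}$ to pieces of $\hat c$. Dynamic programming over the jobs then selects one accepted vector per job, with sum at most $M$ in each coordinate, if this is possible. Rounding up the plan of Lemma 5(b) gives such a selection, and any selection gives a plan of width at most $(1+2\epsilon)m$. The running time is polynomial for fixed $\epsilon$.

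In both cases, we either conclude that $\mathrm{OPT}\ge D$, or obtain from Lemma 6 a schedule of makespan $(1+O(\epsilon))D$. Bisection on $D$ between the bounds $\max_jp_j$ and $\sum_jp_j/\delta_j$ completes the proof. ∎

*Proof of Lemma 5.* We may assume that the schedule does exactly $p_j$ work on job $j$. We use the following observation twice. Let $V$ be a Lipschitz function with values in $[0,1]$ and total variation at most $\Gamma$, and let $V'\ge h_jS-g_jc(V)$. Then the means of $S$ over the steps have defect at most
$$\delta_jL\Gamma\Delta.\tag{9}$$
Indeed, (8) holds if $U_{ij}=V(i\Delta)$ and $f_{ij}$ is $\delta_jL$ times the variation of $V$ during step $i$.

(a) Extend $S_j$ and $T_j$ by zero to negative times. Let $\bar S_j(t)$ and $\bar T_j(t)$ be their means over $[t-\epsilon D,t]$. Then $\bar S$ is a schedule that completes all jobs by time $(1+\epsilon)D$. By (1) and Jensen's inequality,
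$$\bar T_j'\ge h_j\bar S_j-g_jc(\bar T_j).$$
Since $|\bar T_j'|\le1/(\epsilon D)$, the variation of $\bar T_j$ up to time $(1+\epsilon)D$ is at most $2/\epsilon$. By (9), the means of $\bar S$ over $2Ln/\epsilon^2$ steps form a good plan.

(b) Define $G_0:=1/\epsilon$, $N_r:=3LG_r^2/\epsilon$ and $G_{r+1}:=N_r/\epsilon$. Since $\sum_jp_j\le mD$, there is an $r<1/\epsilon$ such that the jobs with $G_r<g_jD\le G_{r+1}$ have total processing time at most $\epsilon mD$.

We use $N_r$ steps. These jobs get the constant load $p_j/D$, and all other jobs get their mean load in each step. The width is at most $(1+\epsilon)m$. We bound the defects in three cases.

- Suppose that $g_jD>G_r$. By (1), the job receives at most $1/h_j+\delta_jt$ work in any period of length $t$. Apply this with $t=D$ if $g_jD\le G_{r+1}$, and with $t=\Delta$ otherwise. In both cases $g_jt>1/\epsilon$, so $s_{ij}\le(1+\epsilon)\delta_j$. The choice $U_{ij}=1$ and $f_{ij}=\epsilon s_{ij}/(1+\epsilon)$ gives defect at most $\epsilon\min\{p_j,\delta_jD\}$.
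- Suppose that $h_jp_j\le1$. Then $U_{ij}=h_j\Delta\sum_{i'\le i}s_{i'j}$ gives defect 0.
- Suppose that $g_jD\le G_r$ and $h_jp_j>1$. The temperature falls at rate at most $g_j$, so its variation is at most $1+2g_jD\le3G_r$. By (9), the defect is at most $\epsilon\delta_jD/G_r$. This is at most $\epsilon\delta_jD$, and also at most $\epsilon/h_j<\epsilon p_j$. ∎

*Proof of Lemma 6.* Consider one job and omit its index. Regard $s$ and $f$ as step functions of time, and interpolate $U$ linearly. Put
$$X(t):=\int_0^t(s-f),\qquad W(t):=\max_{t'\le t}X(t'),\qquad S:=W'.$$
Then $S$ is piecewise constant, $0\le S\le s$, and $W=X$ on every piece where $S>0$.

By (8) we have $U'\ge hX'-gc(U)$. So $V:=U+h(W-X)\ge U$ satisfies $V'\ge hS-gc(V)$. By Lemma 1, the temperature under $S$ is at most $V$. It is therefore at most 1 on the pieces where $S>0$, and it does not increase on the other pieces. Moreover, $W(D)\ge X(D)\ge p-2d$.

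Now slow down all jobs by the factor $1+2\epsilon$. The total load becomes at most $m$, and no job overheats, by Lemma 2(a). Then append a period of length $6\epsilon D$ in which job $j$ has load $d_j/(3\epsilon D)$. This supplies the missing work. The load of job $j$ in this period is at most $\delta_j$. The total load is at most $m$, because $\sum_jd_j\le\epsilon\sum_jp_j+\epsilon D\le3\epsilon mD$. ∎

## 7 Discussion and open questions

We have classified the cooling laws of Section 2 in the setting of the makespan theorem of [7], where rates are job-dependent and the number of machines is part of the input. Every law admits a PTAS. Unless P = NP, exactly the concave laws admit an FPTAS. With one machine and common rates, an arbitrarily small polynomial perturbation of the constant law can already cause strong NP-hardness.

The following questions remain open.

- Does Theorem 1 hold for one machine, or for common heating rates? We have shown this only for the laws of Section 5. The Stefan–Boltzmann law is the natural next case.
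- For concave polynomial laws, can OPT be approximated in time polynomial in the input size and $\log(1/\epsilon)$? The example in Section 2.1 shows that OPT need not be rational.
- For which laws and common rates is the sum of completion times minimized by completing the jobs in order of processing time, as it is for the constant law [7]?
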